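# On the Memory Needed for Credible Information Flows in Large Real-time Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A real-time flow suffers a loss-of-credibility (LoC) when too few of its packets have arrived on time in the last $T$ intervals. Guo and Hou control the LoC of $N$ flows by keeping a deficit counter for each flow. This paper asks how much a scheduler really has to remember. We count the number $M$ of states that it carries between intervals, and leave its clock, randomness and computation free. We consider $N\to\infty$ in heavy traffic, with $T\ge N$, a power cost function, and link reliabilities and required delivery ratios bounded away from 0 and 1.

For quadratic cost at full load, our results are as follows, where $V$ is the LoC predicted by Brownian approximation. Every stationary randomized policy pays $\Omega(NV)$, yet the best policy with no memory pays only $\Theta(V\ln N)$. With $M=N^\beta$ states and $0<\beta<1/2$, the minimum LoC is $(2-4\beta+o(1))V\ln N$. If $T/N\to\infty$, then $\frac12\log_2N+O(\log\log N)$ bits achieve $(1+o(1))V$, which no policy can beat. All bounds concern the actual LoC and use no approximation.

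## I. Introduction

A controller that tracks a remote source needs several recent samples to form a good estimate. Guo and Hou [1] captured this need by the *loss-of-credibility* (LoC), a convex penalty on each flow's shortage of timely deliveries in a sliding window. Under a Brownian approximation, they showed that the network's random fluctuation should be divided evenly among its $N$ flows. Their MDVF policy does so by maintaining $N$ deficit counters.

They also remark, without proof, that no stationary randomized policy solves their optimization problem. This sets LoC apart from classical utility maximization, where such policies suffice. It also leaves a wide gap between remembering nothing and remembering $N$ counters.

We determine how far the memory of MDVF can be reduced, and what further reductions cost. Our setting is a large network in heavy traffic, with window length $T\ge N$, cost $\theta^\alpha$ for a fixed $\alpha>1$, and reliabilities and requirements bounded away from 0 and 1. The table gives the results for $\alpha=2$ at full load, relative to the Brownian prediction $V$.

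| Policy class | Minimum LoC divided by $V$ |
|---|---|
| Stationary randomized | $\Omega(N)$ |
| A clock, but no memory | $\Theta(\ln N)$ |
| $N^\beta$ states, $0<\beta<1/2$ | $(2-4\beta+o(1))\ln N$ |
| At least $\sqrt N\,\mathrm{polylog}\,N$ states, when $T/N\to\infty$ | $1+o(1)$ |

The lower bound holds for every scheduler with the given number of states, including schedulers that are time-varying, randomized, or tailored to $T$. We show that a small memory cannot sense a slight degradation of the channels. The resulting shortage therefore falls on few flows, and protecting those flows requires a margin that the others must pay for.

Our policies use such margins. Below the $\sqrt N$ threshold, they give up the even division of [1], steer the fluctuation to a small group of flows, and give that group extra throughput. The constructions are asymptotic, and we do not optimize their computation or their constants.

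Section II describes the model, and Section III establishes two benchmarks. Section IV proves the lower bound. Section V constructs the policies, and Section VI analyzes them. Section VII discusses earlier work, and Section VIII concludes.

## II. System Model

We use the model of [1], [2]. An access point (AP) serves $N$ clients in intervals of $\tau$ slots. Each client has one new packet per interval, which expires when the interval ends. In each slot, the AP may transmit one pending packet. A transmission to client $i$ succeeds with probability $p_i$, independently of the past, and the AP learns the outcome at once.

Client $i$ requires $q_iT$ deliveries in every window of $T$ consecutive intervals. For a given window, let $Y_i$ be its number of deliveries. The signed shortage, the shortage, and the cost of the window are
$$y_i=\frac{q_iT-Y_i}{p_i},\qquad \theta_i=y_i^+,\qquad K=\sum_{i=1}^N\theta_i^\alpha ,$$
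where $\alpha>1$ is fixed. The LoC of a policy is the upper limit of the time average of $E[K]$ over sliding windows. All our bounds hold for each window separately.

An *$M$-state policy* enters each interval in one of $M$ states. Its decisions and its next state may depend on this state, the time, a random seed independent of the channels, and everything observed in the current interval. Thus $M$ limits only what the AP knows about channel outcomes in earlier intervals. Idling is allowed.

Let $L_M$ be the infimum of the LoC over $M$-state policies, and $L_\infty$ the infimum over all causal policies. A *stationary randomized* policy is a one-state policy whose rules for different intervals are i.i.d.

The *work* of a vector $x$ is $w(x)=\sum_ix_i/p_i$, and the work of a set is that of its indicator. Let $I$ be the expected number of idle slots per interval under a work-conserving policy. Put
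$$v_i=\frac{1-p_i}{p_i},\qquad \sigma^2=\sum_i\frac{q_iv_i}{p_i}.$$
**Throughout the paper**, we consider a sequence of networks with $N\to\infty$ that satisfies the following conditions for fixed $\kappa>0$ and $s\in\mathbb R$.

- **(A1)** $p_i,q_i\in[\kappa,1-\kappa]$ for all $i$.
- **(A2)** $w(q)=\tau-I-s\sigma/\sqrt T$. This is heavy traffic, and $s=0$ is full load.
- **(A3)** $T\ge N$. There is no upper limit on $T$.

With $Z$ a standard normal variable, define
$$a=\sigma\sqrt T=\Theta(\sqrt{NT}),\qquad u=N(a/N)^\alpha,\qquad V=u\,E[((Z-s)^+)^\alpha].$$
Then $V=\Theta(u)$ is the value of the Brownian objective at the solution in [1, Theorem 1], with $\sigma_{TOT}=\sigma$.

We write $c$ for positive constants that may change between uses. Asymptotic estimates are uniform over clients, windows and states, and $N$ is always taken large enough.

Besides the inequalities of Azuma and Bernstein, we use two facts about a sum $S$ of martingale differences that are bounded by a constant $b$ and whose conditional variances sum to $Q$.

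- *Freedman's inequality* [3]: $P(S\ge x,\,Q\le v)\le\exp(-x^2/(2v+2bx))$ for $x,v>0$.
- *The martingale central limit theorem* [4]: if $a\to\infty$ and $Q/a^2\to1$ in probability, then $S/a$ converges to $Z$ in distribution.

## III. Basic Properties and Two Benchmarks

In this section, we derive identities that hold under every policy. We then bound the LoC of unrestricted policies and of stationary randomized ones.

In each interval, client $i$ needs a geometric number of attempts with mean $1/p_i$. Let $G_A$ be the sum of these numbers over a nonempty set $A$. For a constant $c_1>0$,
$$P\big(|G_A-w(A)|\ge x\sqrt N\big)\le2e^{-c_1x^2}\quad(0\le x\le\sqrt N),\tag{1}$$
$$\max_jP(G_A=j)=O(|A|^{-1/2}).\tag{2}$$
The first bound is Bernstein's inequality. The second follows by Fourier inversion, since each summand has a characteristic function of modulus at most $e^{-ct^2}$ on $[-\pi,\pi]$.

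Let $G$ be the sum over all clients. We have $\tau-I=E\min(\tau,G)\ge\min(\tau,EG)-O(\sqrt N)$, while (A1)–(A3) give $\tau-I\le EG-\kappa N+O(1)$. Hence $\tau\le EG-\kappa N/2$, so $\tau=\Theta(N)$ and $P(G<\tau)\le e^{-cN}$.

Fix a window, and let $H$ be its number of idle slots minus $IT$. An interval has at least $(\tau-G)^+$ idle slots. Let $H_0$ be the sum of the $T$ independent copies of $(\tau-G)^+-I$ in the window. Then
$$H\ge H_0,\qquad EH_0=0,\qquad EH_0^2\le Te^{-cN},\tag{3}$$
and $H=H_0$ under work-conserving policies.

If client $i$ is scheduled in slot $j$, put $\zeta_j=1-\mathbf 1\{\text{success}\}/p_i$ and $v(j)=v_i$. Set both to zero in idle slots. The $\zeta_j$ are bounded martingale differences with conditional variances $v(j)$. Summing over the window, define
$$\Xi=\sum_j\zeta_j,\qquad \Xi'=\sum_jv(j)\zeta_j,\qquad Q=\sum_jv(j).$$
The $\zeta_j$ of client $i$ add up to its number of attempts minus $Y_i/p_i$. Therefore
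$$\sum_iy_i=\Xi-sa+H,\qquad Q=a^2+\Xi'-\sum_iv_iy_i.\tag{4}$$
Jensen's inequality and the identity $|y_i|=2\theta_i-y_i$ give
$$K\ge u\,(\|\theta\|_1/a)^\alpha,\qquad \|y\|_1\le2\|\theta\|_1-\Xi+sa-H_0.\tag{5}$$
Taking expectations,
$$E\|\theta\|_1\le a\,(EK/u)^{1/\alpha},\qquad E\|y\|_1\le2E\|\theta\|_1+sa.\tag{6}$$

**Theorem 1.** *Under (A1)–(A3), $L_\infty\ge(1-o(1))V$, and every stationary randomized policy has LoC $\Omega(N^{\alpha/2}V)$.*

*Proof.* For the first claim, it suffices to consider sequences of policies and windows with $EK=O(u)$. By (4) and (6), $E|Q-a^2|=O(a)$. Hence $\Xi/a$ converges to $Z$ in distribution. By (3)–(5),
$$K/u\ge\big(((\Xi+H_0)/a-s)^+\big)^\alpha,$$
and Fatou's lemma proves the claim.

Under a stationary randomized policy, $Y_i$ is binomial with parameters $T$ and some $x_i$. If $|x_i-q_i|\ge\kappa/2$, then $E|y_i|\ge\kappa T/2$. Otherwise, every atom of $Y_i$ has probability $O(T^{-1/2})$. In both cases $E|y_i|\ge c\sqrt T$. Thus $E\|y\|_1\ge c\sqrt N\,a$, and (6) proves the second claim. ∎

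## IV. A Lower Bound for Finite-Memory Policies

We compare the true channels with slightly worse ones. For $0\le\lambda\le\kappa/2$, let $P_\lambda$ be the law of a window when each $p_i$ is replaced by $p_i-\lambda(1-p_i)$. The policy and the definitions of all variables remain unchanged. The likelihood ratio is
$$\frac{dP_\lambda}{dP_0}=\prod_j(1+\lambda\zeta_j).$$

We first show that a small memory barely responds to this change. The lemma is a version of the known lower bounds for the coin problem [5], [6], and we prove the form that we need.

**Lemma 1.** *Consider a deterministic $W$-state policy that starts a window in a fixed state. If $F\in[0,1]$ is a function of its state at the end of the window, then*
$$|E_\lambda F-E_0F|=O\big(\lambda a\,(W/\sqrt T)^{1/6}\big).$$

*Proof.* Work under $P_\lambda$. The states $S_0,\dots,S_T$ form a Markov chain. Hence $F_t$, the conditional expectation of $F$ given the first $t$ intervals, is a function of $S_t$. Put
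$$\eta_t=F_t-F_{t-1},\qquad \pi_{t,x}=P(S_{t-1}=x),\qquad \Delta_{t,x}=E[\,|\eta_t|\mid S_{t-1}=x].$$
Orthogonality of martingale differences gives $\sum_{t,x}\pi_{t,x}\Delta_{t,x}^2\le\sum_tE\eta_t^2\le1$.

Take an independent copy of the process, denoted by primes. Then $|F_t-F'_t|$ is a submartingale with values in $[0,1]$. When $S_{t-1}=S'_{t-1}=x$, its current value is zero, and its expected increment is at least $\Delta_{t,x}$ by Jensen's inequality. Thus $\sum_{t,x}\pi_{t,x}^2\Delta_{t,x}\le1$.

There are at most $WT$ pairs $(t,x)$, so Hölder's inequality yields
$$\sum_tE|\eta_t|=\sum_{t,x}(\pi_{t,x}\Delta_{t,x}^2)^{1/3}(\pi_{t,x}^2\Delta_{t,x})^{1/3}\le(WT)^{1/3}.$$

Let $\xi_t$ be the sum of $\zeta_j/(1+\lambda\zeta_j)$ over the slots of interval $t$. These terms are bounded martingale differences under $P_\lambda$, so $E\xi_t^4=O(N^2)$. Differentiating the likelihood ratio gives
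$$\frac{d}{d\lambda}E_\lambda F=\sum_tE[F\xi_t]=\sum_tE[\eta_t\xi_t].$$
By Hölder's inequality, the absolute value of this derivative is at most
$$\Big(\sum_tE|\eta_t|\Big)^{1/2}\Big(\sum_tE\eta_t^2\Big)^{1/4}\Big(\sum_tE\xi_t^4\Big)^{1/4}=O\big((WT)^{1/6}T^{1/4}\sqrt N\big).$$
The right side is $O(a(W/\sqrt T)^{1/6})$. Integrating over $\lambda$ completes the proof. ∎

Lemma 1 cannot be applied directly to the shortages, because recording all $N$ of them takes far too many states. We instead apply it to random linear combinations of the delivery counts, reduced modulo a suitable integer.

**Theorem 2.** *Assume (A1)–(A3) and $\ell:=\ln(N/M^2)\to\infty$. Then*
$$L_M\ge(1-o(1))\,\big((\alpha-1)\ell\big)^{\alpha/2}\,u .$$

*Proof.* Suppose not. Then there are a fixed $\gamma\in(0,1)$ and, along a subsequence, $M$-state policies and windows with
$$E_0K\le(\gamma z)^\alpha u,\qquad\text{where } z=\gamma\sqrt{(\alpha-1)\ell}.\tag{7}$$
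By conditioning on a suitable seed and initial state, we may assume that the policy is deterministic and starts the window in a fixed state. By (6),
$$E_0\|\theta\|_1\le\gamma za,\qquad E_0\|y\|_1\le2za.\tag{8}$$
Set $\lambda=z/a=o(1)$, and fix $\gamma<\gamma'<\gamma''<1$.

*Step 1: Rare events remain rare.* We claim that, for events $\mathcal A$ determined by the window,
$$P_0(\mathcal A)\le\ell^{O(1)}e^{-(\alpha-1)\ell/2}\quad\Longrightarrow\quad P_\lambda(\mathcal A)\to0.\tag{9}$$

Fix $\epsilon>0$. By (4) and (5), the event $|Q-a^2|>\epsilon a^2$ forces one of $|\Xi|$, $|\Xi'|$, $|H_0|$, $\|\theta\|_1$ to exceed $ca^2$. The first three possibilities have probability at most $e^{-cN}$, by Azuma's inequality and (3). The last has probability $O((z/a)^\alpha)$, by (5), (7) and Markov's inequality. Since $a\ge cN$ and $\ell\le\ln N$,
$$P_0(|Q-a^2|>\epsilon a^2)=O(e^{-(\alpha-1)\ell/2}).\tag{10}$$

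Stop at the first slot where the running sum of $v(j)$ exceeds $a^2/\gamma$, or at the end of the window if there is no such slot. Let $\Lambda$ be the likelihood ratio at this time. Under $P_\lambda$, the term $\ln(1+\lambda\zeta_j)$ has conditional mean $(1+O(\lambda))\lambda^2v(j)/2$ and conditional variance $O(\lambda^2)$. So $\ln\Lambda$ is at most $(1+o(1))z^2/(2\gamma)$ plus a centered term of variance $O(z^2)$.

Since $z^2/\gamma=\gamma(\alpha-1)\ell$, we have $\Lambda\le e^{\gamma'(\alpha-1)\ell/2}$ with $P_\lambda$-probability tending to one. The event $\mathcal B=\mathcal A\cup\{Q>a^2/\gamma\}$ is determined at the stopping time. Hence
$$P_\lambda(\mathcal B)\le o(1)+e^{\gamma'(\alpha-1)\ell/2}P_0(\mathcal B),$$
which tends to zero by (10). This proves (9).

*Step 2: A statistic of the counts modulo $R$.* Consider the powers of two $R$ with
$$\frac{\sqrt T}{M\ell^5}\le R\le\frac{\sqrt T}{M\ell^4}.\tag{11}$$
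There are at least $\lfloor\log_2\ell\rfloor$ of them, and they are integers because $\sqrt T/M\ge e^{\ell/2}$. For every real $x$, we have $\sum_RR\,\mathbf 1\{|x|>R/2\}\le4|x|$. By (8), we can therefore choose $R$ such that
$$E_0\sum_iR\,\mathbf 1\{|p_iy_i|>R/2\}=o(za).\tag{12}$$

With $\mathrm i=\sqrt{-1}$, define
$$\phi_i=\frac{2\pi(q_iT-Y_i)}{R},\qquad U=\frac{R}{2\pi za}\sum_i\frac{e^{\mathrm i\phi_i}-1}{p_i}.$$
Then $\operatorname{Re}U\le0$ and $|U|\le\|y\|_1/(za)$. Since $\sin\phi\le\phi^++\mathbf 1\{\phi<-\pi\}$, (8) and (12) give
$$E_0|U|\le2,\qquad E_0(\operatorname{Im}U)^+\le\gamma+o(1).\tag{13}$$

*Step 3: The law of $U$ is nearly the same under both measures.* Fix $x,x'\ge0$. Independently for each $i$, let $\omega_i$ be the difference of two independent Poisson variables with means $xR/(2\pi zap_i)$ and $x'R/(2\pi zap_i)$. Then
$$e^{xU+x'\bar U}=E_\omega\exp\Big(\mathrm i\sum_i\omega_i\phi_i\Big).$$

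For fixed $\omega$, the exponential on the right depends only on $\sum_i\omega_iY_i\bmod R$. The policy can be extended to track this residue with $W=MR$ states. We apply Lemma 1 to the rescaled real and imaginary parts, use (11), and average over $\omega$. This gives
$$\big|E_\lambda e^{xU+x'\bar U}-E_0e^{xU+x'\bar U}\big|=O(z\ell^{-2/3})=O(\ell^{-1/6}),$$
uniformly in $x$ and $x'$.

Integrating $x$ and $x'$ against gamma densities gives the same bound for $(1-U)^{-j}(1-\bar U)^{-j'}$, for all integers $j,j'\ge0$. By the Stone–Weierstrass theorem, these functions span a dense subspace of the continuous functions on the one-point compactification of the closed left half-plane. Consequently,
$$E_\lambda\Gamma(U)-E_0\Gamma(U)\to0\tag{14}$$
for every fixed continuous $\Gamma$ with compact support.

By (13) and (14), $U$ is tight under $P_\lambda$. Also, for a large fixed $x_0$,
$$P_0(\operatorname{Im}U\le\gamma',\ |U|\le x_0)\ge1-\gamma/\gamma'-2/x_0-o(1)$$
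is bounded away from zero. Choose $\Gamma$ between the indicator of this compact set and the indicator of $\{\operatorname{Im}U<\gamma''\}$. Then (14) yields
$$\liminf P_\lambda(\operatorname{Im}U<\gamma'')>0.\tag{15}$$

*Step 4: The worse channels force $\operatorname{Im}U$ to be large.* Let $o_P(1)$ denote terms that tend to zero in $P_\lambda$-probability. By (9) and (10), $Q/a^2=1+o_P(1)$. By (9) and (3), $P_\lambda(H<-a)\to0$. Under $P_\lambda$, the variable $\Xi-\lambda Q$ has mean zero and variance $O(a^2)$. Since $z\to\infty$, (4) gives
$$\frac1{za}\sum_iy_i\ge1-o_P(1).\tag{16}$$

For every real $\phi$,
$$\phi-\sin\phi\le\ell^{-1}(1-\cos\phi)+2\ell^{\alpha-1}(\phi^+)^\alpha.$$
Indeed, the left side is nonpositive for $\phi\le0$, at most $\phi(1-\cos\phi)$ for $0<\phi\le1/\ell$, and at most $2\phi$ for $\phi>1/\ell$. Apply this to $\phi_i$, multiply by $R/(2\pi zap_i)$, and sum over $i$:
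$$\frac1{za}\sum_iy_i\le\operatorname{Im}U+\frac{|U|}{\ell}+O\Big(\frac{\Psi}{z}\Big),\qquad \Psi:=\Big(\frac\ell R\Big)^{\alpha-1}\frac Ka.\tag{17}$$
By (7) and (11),
$$E_0\Psi\le z^\alpha\Big(\frac{\ell a}{NR}\Big)^{\alpha-1}\le\ell^{O(1)}e^{-(\alpha-1)\ell/2}.$$
Thus $P_\lambda(\Psi>1)\to0$ by (9). Now (16), (17) and tightness imply $\operatorname{Im}U\ge1-o_P(1)$. This contradicts (15). ∎

## V. Two Scheduling Policies

We now construct a *calendar policy*, which has one state, and a *pointer policy*. In both, an interval almost always ends while the AP is serving a designated small group of clients.

### A. Frames, buffers and margins

Put
$$h=\lceil\ln N\rceil,\qquad k=\lceil6/\kappa\rceil,\qquad m=h^8,\qquad \delta=\sqrt N/h^7.$$
A *frame* consists of $k$ consecutive intervals. Choose disjoint ordered sets of clients $B_1,\dots,B_k$, called *buffers*. Each buffer consists of $2m$ consecutive *blocks*, and each block has work in $[\delta,\delta+1/\kappa]$. Thus $w(B_j)=2h\sqrt N+O(h^8)$, and the union $B$ of the buffers has $O(h\sqrt N)$ clients.

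A *plan* is a vector $d\in\{1,\dots,k-1\}^N$. By our choice of $k$, every integer vector with $\|d-kq\|_\infty\le5$ is a plan.

**Lemma 2.** *For every plan $d$, there are sets $A_1,\dots,A_k$ such that client $i$ belongs to exactly $d_i$ of them, $A_j\cap B_j=\emptyset$, and $|w(A_j)-w(d)/k|\le k/\kappa$.*

*Proof.* Sets with the first two properties exist because $d_i\le k-1$. Choose such sets to minimize $\sum_jw(A_j)^2$. If the third property fails, the sets split into nonempty heavy and light groups whose works are separated by more than $1/\kappa$.

A client outside $B$ that belongs to a heavy set must belong to every light set, since otherwise moving it would reduce the sum of squares. As $1\le d_i\le k-1$, the fraction of light sets containing any client outside $B$ exceeds the fraction of heavy sets containing it by at least $1/k$. So the average light work exceeds the average heavy work by at least $(N-|B|)/k-|B|/\kappa>0$, a contradiction. ∎

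Fix such sets for every plan. To *execute* $d$, the AP uses the following priority order in the $j$-th interval of the frame: first $A_j$, then $B_j$ in its order, and then everyone else. It always transmits the pending packet of highest priority, so it is work-conserving.

Call a frame *normal* if, for every $j$, its $j$-th interval delivers all of $A_j$ but not all of $B_j$. In a normal frame, client $i$ receives exactly $d_i$ packets, except that a client in $B_j$ may receive one more in the $j$-th interval. By (1) and Lemma 2,
$$w(d)=k\tau-(1+o(1))kh\sqrt N\quad\Longrightarrow\quad P(\text{not normal})\le e^{-ch^2}.\tag{18}$$

For $x\in\mathbb R^N$, define $\operatorname{rd}(x)$ by rounding all coordinates down, and then rounding the nonintegral ones up in index order until the work reaches $w(x)$. This changes each coordinate by less than 1 and the work by at most $1/\kappa$. It also commutes with adding an integer vector.

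Both policies use *margins* $g_i$ with $\sum_ig_i=sa$ and $\max_i|g_i|=o(T)$, which we choose in Section VI. The target rates are $r_i=q_i+p_ig_i/T$. They satisfy $w(r)=\tau-I$ and $r_i=q_i+o(1)$. We write $x(f)$ for the vector of deliveries in frame $f$.

### B. The calendar policy

Let $b$ be the indicator of the first $m$ blocks of all buffers. Let $\bar X(f)$ be the *expected* vector of deliveries in the first $f$ frames. In frame $f$, the calendar policy executes
$$d(f)=\operatorname{rd}\big(kfr-b-\bar X(f-1)\big).$$
These plans are deterministic, so the policy is a precomputed sequence of priority lists.

**Lemma 3.** *For every $f$, the vector $d(f)$ is a plan, its sets satisfy $w(A_j)=\tau-h\sqrt N+O(h^8)$, and $\|\bar X(f)-kfr\|_\infty\le5/2$.*

*Proof.* We use induction on $f$. The bound for $f-1$ gives $\|d(f)-kq\|_\infty\le9/2+o(1)$, so $d(f)$ is a plan.

Since the policy is work-conserving and the $\zeta_j$ have mean zero, $w(\bar X(f-1))=k(f-1)(\tau-I)$. Hence $w(d(f))=k(\tau-I)-w(b)+O(1)$, and Lemma 2 gives the claim about $A_j$. Finally,
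$$\bar X(f)-kfr=\big[\bar X(f-1)+d(f)+b-kfr\big]+\big[Ex(f)-d(f)-b\big].$$
The first bracket has sup norm below 1. The second has sup norm at most $1+o(1)$, by (18). ∎

### C. The pointer policy

The pointer policy records roughly how far each buffer was served. In the next frame, it takes that amount of service back from the buffers and gives it to a larger group.

This group, the *pool*, consists of $n\ge h^2\sqrt N$ clients outside $B$. Put $D=\lceil hn/\delta\rceil$. Let $\nu_i=\lfloor hp_i\rfloor/D$ on the pool and $\nu_i=0$ elsewhere. Then
$$D\nu\in\mathbb Z^N,\qquad \nu_i/p_i=(1+o(1))\delta/n\ \text{ on the pool},\qquad w(\nu)=(1+o(1))\delta.\tag{19}$$

The *record* of the $j$-th interval of a frame is the number of blocks of $B_j$ completely delivered in that interval. Let $b(f)$ be the indicator of all such blocks in frame $f$, with $b(0)=0$. Let the pointer $\Pi(f)$ be the sum of all records in frames before $f$, with $\Pi(0)=\Pi(1)=0$. Define
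$$\hat X(f)=kfr+(\Pi(f)-kmf)\nu,$$
$$d^0(f)=\operatorname{rd}(\hat X(f))-\operatorname{rd}(\hat X(f-1))-b(f-1).$$
In frame $f$, the policy executes $d^0(f)-\rho(f)$. Here $\rho(f)$ is a small random correction that removes the bias of recording only whole blocks.

**Lemma 4.** *The corrections can be chosen so that the policy is well defined and has at most $h^{16k+10}n/\sqrt N$ states. Moreover, the vectors*
$$e(f)=x(f)-d^0(f)-b(f)$$
*are martingale differences with bounded coordinates. The conditional variance of $e_i(f)$ is $O(\epsilon_i)$, where $\epsilon_i=h^{-6}$ for $i\in B$ and $\epsilon_i=\exp(-h^{3/2})$ otherwise.*

*Proof.* Condition on the frames before $f$, and consider any $\rho\in\{-1,0,1\}^N$ with $\|\rho\|_1\le\sqrt N$. Put $d=d^0(f)-\rho$.

The records of a frame sum to at most $2km$, and $m\nu_i=o(1)$. Hence $\|d-kq\|_\infty\le4+o(1)$, so $d$ is a plan. By (19), each recorded block adds work $(1+o(1))\delta$ through the pointer and removes work $(1+o(1))\delta$ through $b(f-1)$. Since $m\delta=h\sqrt N$, the plan satisfies the hypothesis of (18).

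Let $\tilde e=x(f)-d-b(f)$, so that $|\tilde e_i|\le k$. In a normal frame, $\tilde e_i\neq0$ only if $i$ lies in some $B_j$ and the $j$-th interval ends with the block of $i$ partly delivered. Let $A'$ be that block and $A$ the set of clients ahead of it, so that $|A|=\Omega(N)$. By independence and (2),
$$P(G_A<\tau<G_A+G_{A'})\le O(N^{-1/2})\,EG_{A'}=O(h^{-7}).$$
Together with (18), this gives $E|\tilde e_i|\le\epsilon_i$ for every $i$ and every such $\rho$.

For $\mu$ in the box $\prod_i[-\epsilon_i,\epsilon_i]$, we draw $\rho$ by systematic sampling [7]. With $\upsilon$ uniform on $[0,1)$, set
$$\rho_i=\operatorname{sgn}(\mu_i)\Big(\Big\lfloor\upsilon+\sum_{j\le i}|\mu_j|\Big\rfloor-\Big\lfloor\upsilon+\sum_{j<i}|\mu_j|\Big\rfloor\Big).$$
Then $E\rho=\mu$, $E|\rho_i|\le\epsilon_i$, and $\|\rho\|_1\le\|\mu\|_1+1\le\sqrt N$. The law of $\rho$ is continuous in $\mu$. Thus $\mu\mapsto E\tilde e$ maps the box continuously into itself, and it has a fixed point by Brouwer's theorem.

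The policy uses such a fixed point, chosen as a function of $d^0(f)$. It takes a fresh $\upsilon$ from the seed for each frame. Then $e(f)=\tilde e-\rho$ has conditional mean zero. Its $i$-th coordinate is bounded by $k+1$ and has conditional second moment at most $2(k+1)\epsilon_i$.

Because $D\nu$ is integral, $d^0(f)$ is determined by $f$, by $\Pi(f-1)\bmod D$, and by the records of frame $f-1$. The policy stores this residue, those records, and the records collected so far in frame $f$. This takes at most $D(2m+1)^{2k}\le h^{16k+10}n/\sqrt N$ states. ∎

## VI. Performance Analysis of the Policies

We begin with the calendar policy. Each buffer client receives a margin that reflects how close it is to the point where the interval typically ends.

**Theorem 3.** *Under (A1)–(A3), the calendar policy with suitable margins has LoC $O((\ln N)^{\alpha/2}u)$.*

*Proof.* For $i\in B_j$, write the work of $B_j$ up to and including $i$ as $(h+\chi_i)\sqrt N$. For a large constant $c_2$, set
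$$g_i=c_2\big(\sqrt{Th}\,e^{-c_1\chi_i^2/2}+h\big),\qquad i\in B.$$
Within a buffer, successive values of $\chi_i$ are at least $N^{-1/2}$ apart. Hence these margins sum to $O(a\sqrt h)$. Give all other clients a common margin such that $\sum_ig_i=sa$. Its absolute value is $O(a\sqrt h/N)$.

By Lemma 3, $Ey_i=-g_i+O(1)$. Each $Y_i$ is a sum of $T$ independent delivery indicators. By (1) and Lemma 3, the indicator of $i\in B_j$ in the $j$-th interval of a frame has variance $O(e^{-c_1\chi_i^2})$. Every other indicator has variance $O(e^{-c_1h^2})$. Also, $E|y_i-Ey_i|^{2\alpha}=O(T^\alpha)$ by Azuma's inequality.

For $i\in B$, we have $|\chi_i|\le h+O(h^8/\sqrt N)$, so $\operatorname{Var}Y_i=O(Te^{-c_1\chi_i^2})$. If $c_2$ is large enough, Bernstein's inequality gives $P(y_i>0)\le N^{-2\alpha}$. By Cauchy–Schwarz, $E\theta_i^\alpha=O(T^{\alpha/2}N^{-\alpha})=o(u/N)$.

For $i\notin B$, Chebyshev's inequality gives $P(|y_i-Ey_i|>a/N)=O(Ne^{-c_1h^2})$. By Cauchy–Schwarz again, $E|y_i-Ey_i|^\alpha=O(u/N)$. Therefore $E\theta_i^\alpha=O(h^{\alpha/2}u/N)$. Summing over clients proves the theorem. ∎

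Next, we show that the pointer policy matches the lower bounds on $L_M$ and $L_\infty$, including their leading constants.

**Theorem 4.** *Assume (A1)–(A3).*

*(a) If $M=\lfloor N^\beta\rfloor$ for a fixed $\beta\in(0,1/2)$, then $L_M\le(1+o(1))\big((\alpha-1)\ln(N/M^2)\big)^{\alpha/2}u$.*

*(b) If $T/N\to\infty$ and $M\ge h^{16k+10}\sqrt N$, then $L_M\le(1+o(1))V$.*

*Proof.* In both cases, every buffer client receives the margin $2\sqrt T/(\kappa h^2)$. These margins sum to $O(a/h)$. The remaining margins, chosen below, satisfy $\|g\|_1=O(ha)$ and $\max_i|g_i|=o(T)$.

Fix a window, and let $\mathcal E$ be the sum of $e(f)$ over its complete frames. The sum of $x(f)=d^0(f)+b(f)+e(f)$ over these frames telescopes. Thus, for a random scalar $J$,
$$Y_i=r_iT+J\nu_i+\mathcal E_i+O(1).$$
Let $\psi_i=\nu_i/(p_iw(\nu))$. These shares sum to one, equal $(1+o(1))/n$ on the pool, and vanish elsewhere. Eliminating $J$ by the first identity in (4) gives
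$$y_i=-g_i+\psi_i\big(\Xi+H_0+w(\mathcal E)+O(N)\big)-\mathcal E_i/p_i+O(1).\tag{20}$$

Let $\mathcal G$ be the event on which all of the following hold:

- $|\mathcal E_i|\le\sqrt T/h^2$ for $i\in B$;
- $|\mathcal E_i|\le\sqrt T/N$ for $i\notin B$, and $|H_0|\le\sqrt T$;
- $|\Xi|\le ha$ and $|\Xi'|\le ha$.

Using Lemma 4 and (3), apply Freedman's inequality to the first item, Chebyshev's to the second, and Azuma's to the third. It follows that $P(\mathcal G^c)$ decays faster than every power of $N$.

Each of $\Xi$, $H_0$, $\mathcal E_i$ is a sum of at most $T$ martingale differences of size $O(N)$. Hence (20) gives $EK^2\le N^{O(1)}T^\alpha$. By Cauchy–Schwarz, $E[K;\mathcal G^c]=o(u)$.

On $\mathcal G$, no buffer client has a shortage, and $\|\mathcal E\|_1=O(a/h)$. Put $a'=a/h+N$, which is $O(a)$. By (20) and (4), on $\mathcal G$ we have
$$y_i=-g_i+\psi_i\Xi+O\big((\psi_i+1/N)a'\big)\quad(i\notin B),\qquad Q=a^2+O(ha).\tag{21}$$

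*(a)* Let $\ell=\ln(N/M^2)$ and $n=\lfloor M\sqrt N\,h^{-16k-10}\rfloor$. Then $h^2\sqrt N\le n=o(N)$ and $\ln(N/n)=(1+o(1))\ell/2$. By Lemma 4, the policy has at most $M$ states.

Fix $\epsilon>0$ and put $z=\sqrt{(1+\epsilon)(\alpha-1)\ell}$. Give pool client $i$ the margin $(1+\epsilon)za\psi_i$. Give the clients outside the pool and the buffers a common margin such that $\sum_ig_i=sa$. By (21), each of the latter clients has shortage $(1+\epsilon+o(1))za/N$ on $\mathcal G$. Together they cost at most $(1+\epsilon+o(1))^\alpha z^\alpha u$.

On $\mathcal G$, a pool client has a shortage only if $\Xi>za$, and that shortage is $O(ha/n)$. Freedman's inequality and (21) give $P(\Xi>za,\,\mathcal G)\le e^{-(1-o(1))z^2/2}$. The expected cost of the pool on $\mathcal G$ is therefore at most
$$O(h^\alpha)\,(N/n)^{\alpha-1}e^{-(1-o(1))z^2/2}\,u\le e^{-(\epsilon-o(1))(\alpha-1)\ell/2}\,u=o(u).$$
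Since $\epsilon$ is arbitrary, (a) follows.

*(b)* Let the pool contain all clients outside $B$, with a common margin such that $\sum_ig_i=sa$. By Lemma 4, the policy has at most $M$ states. Now $a'=o(a)$, so (21) gives, on $\mathcal G$,
$$y_i=\frac aN\Big((1+o(1))\frac\Xi a-s+o(1)\Big),\qquad i\notin B.$$
Since $Q/a^2\to1$ in probability, $\Xi/a$ converges to $Z$ in distribution. Its tails are uniformly sub-Gaussian by Azuma's inequality. Hence $EK\le(1+o(1))V$. ∎

Combining Theorems 1–4 gives the trade-off between memory and credibility.

**Corollary 1.** *Under (A1)–(A3):*

1. *$L_1=\Theta((\ln N)^{\alpha/2}V)$.*
2. *For fixed $0<\beta<1/2$,*
$$L_{\lfloor N^\beta\rfloor}=(1+o(1))\,\frac{\big((\alpha-1)(1-2\beta)\ln N\big)^{\alpha/2}}{E[((Z-s)^+)^\alpha]}\;V.$$
3. *A LoC of $O(V)$ requires $\log_2M\ge\frac12\log_2N-O(1)$.*
4. *If $T/N\to\infty$, then $L_\infty=(1+o(1))V$, and $\frac12\log_2N+O(\log\log N)$ bits suffice to achieve $(1+o(1))L_\infty$.*

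For $\alpha=2$ and $s=0$, the denominator in item 2 is $1/2$. This gives the constant $2-4\beta$ stated in the introduction.

## VII. Related Work

Hou, Borkar and Kumar [2] introduced the interval model and the conservation of expected work. Hou [8] studied short-term performance with identical links, and Singh, Hou and Kumar [9] studied the pathwise growth of delivery debts. The closest work is Guo and Hou [1], from which we take the LoC metric, the heterogeneous model and the Brownian benchmark. Guo et al. [10] later developed a general theory of achievable means and temporal variances, again using one deficit per client. These studies do not restrict the scheduler's memory.

Memory constraints have been studied in other allocation problems. Alon, Gurel-Gurevich and Lubetzky [11] consider balls and bins, Gamarnik, Tsitsiklis and Zubeldia [12] consider dispatching to parallel servers, and Xu and Zhong [13] consider resource allocation with noisy information. Their objectives are maximum load, delay and capacity, rather than shortage in a window.

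The coin problem, studied by Brody and Verbin [14], asks how many states are needed to detect a small bias. Braverman, Garg and Woodruff [5] proved that polynomially many states are necessary for bias $T^{-1/2}$ and $T$ samples. Braverman, Garg and Zamir [6] located the transition at bias $T^{-1/3}$. The phenomenon behind Lemma 1 is due to this line of work.

Recovering a sum over coordinates from the characteristic function of a random linear combination is an idea from data streaming; see Indyk [15] and Pettie and Wang [16]. We use such combinations within a lower bound. They turn a limit on detecting channel changes into a limit on sharing shortage among clients.

## VIII. Conclusion

We have studied the memory needed for credibility in large networks in heavy traffic, under power costs and assumptions (A1)–(A3). When $T/N\to\infty$, about $\frac12\log_2N$ bits can replace the $N$ counters of MDVF and achieve asymptotically optimal LoC. With $o(\sqrt N)$ states, even a constant-factor guarantee is impossible. We found the exact leading-order LoC for $N^\beta$ states with $0<\beta<1/2$, and its order when there is no memory.

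The leading constant for $M=1$ and the polylogarithmic factor at the threshold remain open. So do windows shorter than $N$ and general convex costs.

## References

[1] D. Guo and I-H. Hou, "On the credibility of information flows in real-time wireless networks," arXiv:1901.10599, 2019.

[2] I-H. Hou, V. Borkar, and P. R. Kumar, "A theory of QoS for wireless," in *Proc. IEEE INFOCOM*, 2009.

[3] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, pp. 100–118, 1975.

[4] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980, ch. 3.

[5] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. IEEE FOCS*, 2020.

[6] M. Braverman, S. Garg, and O. Zamir, "Tight space complexity of the coin problem," in *Proc. IEEE FOCS*, 2021; ECCC TR21-083.

[7] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, pp. 333–354, 1949.

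[8] I-H. Hou, "On the modeling and optimization of short-term performance for real-time wireless networks," in *Proc. IEEE INFOCOM*, 2016.

[9] R. Singh, I-H. Hou, and P. R. Kumar, "Pathwise performance of debt based policies for wireless networks with hard delay constraints," arXiv:1309.3798, 2013.

[10] D. Guo, K. Nakhleh, I-H. Hou, S. Kompella, and C. Kam, "AoI, timely-throughput, and beyond: A theory of second-order wireless network optimization," arXiv:2407.15983, 2024.

[11] N. Alon, O. Gurel-Gurevich, and E. Lubetzky, "Choice-memory tradeoff in allocations," arXiv:0901.4056, 2009.

[12] D. Gamarnik, J. N. Tsitsiklis, and M. Zubeldia, "A lower bound on the queueing delay in resource constrained load balancing," arXiv:1807.02882, 2018.

[13] K. Xu and Y. Zhong, "Information and memory in dynamic resource allocation," arXiv:1904.08365, 2019.

[14] J. Brody and E. Verbin, "The coin problem and pseudorandomness for branching programs," in *Proc. IEEE FOCS*, 2010.

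[15] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *J. ACM*, vol. 53, pp. 307–323, 2006.

[16] S. Pettie and D. Wang, "Sketching, moment estimation, and the Lévy–Khintchine representation theorem," in *Proc. ITCS*, 2025.
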